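# The Injectivity of Sum Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks for sets and graphs encode a multiset by applying a network to each element and adding the results. This encoding can be made injective when the activation is analytic and non-polynomial, and cannot when it is piecewise linear. We locate the boundary between these cases. For an arbitrary Borel activation, one random neuron is almost surely injective on the finite multisets of each countable alphabet if and only if the activation agrees with no polynomial on a set of positive measure. The same condition decides whether a random message passing network of fixed size matches the Weisfeiler–Leman test on all graphs. When the weights may be chosen, $L$ layers can separate multisets of size $n$ if and only if $n\le D^L$, where $D$ is the local degree of the activation. This holds for every continuous activation on bounded countable alphabets, and on a cube under a $C^n$ hypothesis that cannot be lowered to $C^{n-1}$. The results for countable alphabets rest on a characterization of polynomials at density points.

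## 1. Introduction

Sum pooling is the basic operation of Deep Sets [22] and of message passing graph networks [16, 21]. The main expressivity theorems for both models require a pooled function that takes different values on different multisets. One therefore needs to know when a finite neural network provides such a function.

The answer depends on the activation. Amir, Gortler, Avni, Ravina and Dym [2] proved that small random networks are injective if the activation is analytic and not a polynomial. They also proved that piecewise linear networks are not injective. These results leave open which property of the activation is responsible. Many common activations belong to neither class, among them ELU, SELU, softsign, hard-swish and the squared ReLU.

We give necessary and sufficient conditions, both for random weights and for chosen weights. Analyticity plays no role in either. With random weights, what matters is whether the activation equals a polynomial on a set of positive measure. With chosen weights, what matters is whether it equals polynomials of low degree on a dense family of intervals.

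### 1.1. Sum pooling and message passing

For an *alphabet* $\Omega\subset\mathbb R^d$, let $\mathcal M(\Omega)$ be the family of finite multisets in $\Omega$, and $\mathcal M_n(\Omega)$ the subfamily of those with at most $n$ elements. We identify a multiset $X$ with its multiplicity function $x\mapsto X(x)$.

Fix an activation $\sigma:\mathbb R\to\mathbb R$, applied to vectors coordinatewise. A *network with $L$ layers* and its *pooled function* are given by
$$f^{(0)}(x)=x,\qquad f^{(\ell)}(x)=\sigma\big(W_\ell f^{(\ell-1)}(x)+b_\ell\big),\qquad F(X)=\sum_{x\in X}f^{(L)}(x).$$
The *width* is the largest number of neurons in a layer, and the network is *shallow* if $L=1$. Multisets $X\ne Y$ *collide* if $F(X)=F(Y)$. The network is *injective* on a family that contains no colliding pair. A neuron of a shallow network has parameters $\theta=(a,b)\in\mathbb R^{d+1}$, and we write
$$\lambda_x(\theta)=a\cdot x+b .$$
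For distinct points $x$, the linear forms $\lambda_x$ are pairwise non-proportional.

Now consider finite simple graphs whose vertices carry labels $x_v$ from a nonempty countable alphabet. The Weisfeiler–Leman colors are
$$c^0_v=x_v,\qquad c^t_v=\big(c^{t-1}_v,\ \{\!\{c_u^{t-1}:u\sim v\}\!\}\big).$$
A *message passing network* (MPNN) with $T\ge1$ rounds and widths $m_0,\dots,m_T$ computes $h_v^t\in\mathbb R^{m_t}$ and an output $h_G$ by
$$h^0_v=\sigma(W_0x_v+b_0),\qquad h_v^t=\sigma\Big(W_th_v^{t-1}+V_t\sum_{u\sim v}h_u^{t-1}+b_t\Big),\qquad h_G=\sum_vh_v^T .$$
The output is a function of the multiset of colors $c^T_v$. The MPNN is *maximally expressive* if, conversely, $h_G$ determines this multiset, among graphs of all sizes.

Lebesgue measure is denoted by $|\cdot|$, and "almost every" refers to it. A property of almost every network thus holds with probability one under any initialization that has a density.

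### 1.2. Main results

**Definition 1.** A Borel function $\sigma$ is *almost nowhere polynomial* if $|\{\sigma=P\}|=0$ for every polynomial $P$.

**Theorem 1 (Random weights).** *Let $\sigma$ be any Borel function. If $\sigma$ is almost nowhere polynomial, then for every countable alphabet $\Omega$:*

*(a) almost every single neuron is injective on $\mathcal M(\Omega)$;*

*(b) for every $T$ and all widths, including width one, almost every MPNN is maximally expressive.*

*Otherwise both conclusions fail, whatever the architecture. For any depth and widths, a set of networks of positive measure is not injective on $\mathcal M(\mathbb Z)$. For any $T$ and widths, a set of MPNNs of positive measure is not maximally expressive, even on graphs with a single label.*

For chosen weights the relevant quantity is the following.

**Definition 2.** The *local degree* $D(\sigma)$ is the least integer $k\ge 0$ such that every open interval has an open subinterval on which $\sigma$ is a polynomial of degree at most $k$. If there is no such $k$, then $D(\sigma)=\infty$.

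The local degree is $1$ for ReLU, $2$ for hard-swish and the squared ReLU, and $\infty$ for ELU and softsign.

**Theorem 2 (Chosen weights).** *Let $\sigma$ be continuous, let $D=D(\sigma)$, and let $n,d,L\ge1$.*

*(a) If $n>D^L$, then no network with $L$ layers is injective on $\mathcal M_n([0,1]^d)$. Collisions already occur in the countable alphabet of points with algebraic coordinates.*

*(b) If $n\le D^L$, then for every bounded countable $\Omega\subset\mathbb R^d$ some network with $L$ layers and width one is injective on $\mathcal M_n(\Omega)$.*

*(c) If $n\le D^L$ and $\sigma$ is $C^n$ on a dense open set, then some network with $L$ layers and width at most $n^2d+1$ is injective on $\mathcal M_n([0,1]^d)$. If $\sigma$ is $C^{2n-1}$ on a dense open set, width $2nd+1$ suffices.*

*(d) For every $n$ there is an activation in $C^{n-1}(\mathbb R)$ that is a polynomial on no interval, and for which no shallow network is injective on $\mathcal M_n([0,1]^d)$.*

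**Remark 1.** For piecewise smooth activations, Theorem 2 settles every pair $(n,L)$. For example, hard-swish and the squared ReLU need exactly $\lceil\log_2n\rceil$ layers when $n\ge2$. By invariance of domain, a continuous injective map on $\mathcal M_n([0,1]^d)$ has at least $nd$ outputs, so the width $2nd+1$ is optimal up to a factor of about two.

**Remark 2.** We do not characterize injectivity on the cube for activations rougher than $C^n$. Part (d) shows that the local degree no longer decides it there. The activation constructed for (d) also shows that the hypothesis of Theorem 1 cannot be weakened to "a polynomial on no interval".

The third result concerns random weights and unrestricted inputs.

**Theorem 3 (Inputs in $\mathbb R^d$).** *Let $\sigma$ be $C^{2n-1}$ outside a closed countable set. Let $A\subset\mathbb R$ be such that $\sigma^{(2n-1)}\neq0$ at all but countably many points of $A$. Then almost every shallow network $(\theta_1,\dots,\theta_m)$ has the following property. If $X,Y\in\mathcal M_n(\mathbb R^d)$ collide and $X(x)\ne Y(x)$, then $\lambda_x(\theta_i)\in A$ for at most $2nd$ indices $i$.*

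Call $\sigma$ *piecewise analytic* if finitely many points cut $\mathbb R$ into open intervals on which $\sigma$ is analytic. The restrictions of $\sigma$ to these intervals are its *pieces*.

**Corollary 1.** *A piecewise analytic activation falls into exactly one of three cases.*

1. *No piece is a polynomial (softsign). Then almost every shallow network of width $2nd+1$ is injective on $\mathcal M_n(\mathbb R^d)$, and almost every MPNN is maximally expressive.*
2. *Some piece is a polynomial, but some unbounded piece is not (ELU, SELU). Then both statements in case 1 fail, the first for all large $n$. However, some shallow network of width $4nd+d+1$ is injective on $\mathcal M_n(\mathbb R^d)$, and for each $T$ some MPNN of width two is maximally expressive.*
3. *Every unbounded piece is a polynomial, of degree at most $k$ say. Then no network with $L$ layers is injective on $\mathcal M_n(\mathbb R^d)$ for $n>k^L$, and no MPNN is maximally expressive.*

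The absence of smoothness assumptions in Theorems 1 and 2(b) comes from the next statement. A polynomial of degree at most $-1$ is understood to be zero.

**Theorem 4.** *Let $\lambda_1,\dots,\lambda_N$ be nonzero, pairwise non-proportional linear forms on $\mathbb R^q$. Let $f_1,\dots,f_N:\mathbb R\to\mathbb R$ be Borel, and put*
$$E=\Big\{\theta\in\mathbb R^q:\ \sum_{i=1}^Nf_i(\lambda_i(\theta))=0\Big\}.$$
*If $E$ has density one at $\theta_0$, then for each $i$ there is a polynomial $P_i$ of degree at most $N-2$ such that $\{f_i=P_i\}$ has density one at $\lambda_i(\theta_0)$. If $\theta_0$ is an interior point of $E$, then $f_i=P_i$ almost everywhere near $\lambda_i(\theta_0)$.*

### 1.3. Related work

Zaheer et al. [22] obtained injective pooled functions from power sums, and Wagstaff et al. [19] showed that $n$ outputs are necessary for $n$ real inputs. Xu et al. [21] and Morris et al. [16] connected injective aggregation to the Weisfeiler–Leman test. Aamand et al. [1] simulated that test with small ReLU networks whose size grows with the graph.

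The closest work is [2]. For analytic non-polynomial activations it gives width $2nd+1$ on $\mathbb R^d$, width one on countable alphabets, and MPNNs with one-dimensional features that match the Weisfeiler–Leman test. Bravo, Kozachinskiy and Rojas [6] prove a result of the last kind for the same class of activations. The finite witness theorem of [2], which develops the dimension counts of [4, 8], requires analytic dependence on the parameters. On a bounded domain it can be applied to a single analytic piece by taking small weights. That device covers neither unbounded inputs nor unrestricted random weights. Our Lemma 5 is a version of the same dimension count for finitely differentiable functions.

On the negative side, [2] rules out piecewise linear sum pooling, and Reshef and Dym [17] extend this to piecewise linear Janossy pooling. Proposition 3 below extends their result to piecewise polynomials. Khalife and Basu [15] show that MPNNs of fixed size with piecewise polynomial activations are weaker than the Weisfeiler–Leman test. Like these authors, we obtain collisions from inputs on which the network is polynomial. To our knowledge, no necessary and sufficient condition on the activation was previously available for any of these questions.

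Theorem 4 also has a history. Carvalho, Costa, Mourão and Oliveira [7], in their study of the neural tangent kernel, prove that a continuous activation must be a polynomial if a nontrivial linear relation of this type holds for *all* parameters. They remove the terms one at a time by finite differences, as in the classical proof of the Darmois–Skitovich theorem [13], and conclude with a characterization of polynomials that goes back to Fréchet [9]. Our Lemma 2 uses that elimination. The case of continuous functions at an interior point is classical [13], and Ger [11] treats Fréchet's equation holding almost everywhere. Random weights require the case of a set that only has positive measure. We handle it by a majority argument of the kind used in linearity and low degree testing [5, 3].

### 1.4. Paper overview

Section 2 treats shallow networks with scalar inputs and a $C^n$ activation, where elementary arguments give the exact threshold. Section 3 proves Theorem 4. Section 4 proves Theorems 1, 2 and 3, in that order.

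## 2. The injectivity of sum pooling I: warm-up with scalar inputs

Take $d=L=1$ and $\sigma\in C^n(\mathbb R)$. We show that injectivity on $\mathcal M_n([-1,1])$ is possible exactly when $\sigma$ is not a polynomial of degree less than $n$. Both directions will be used again later. The obstruction is standard.

**Lemma 1.** *For every $k\ge0$ there are two distinct multisets, each consisting of $k+1$ real algebraic numbers, on which every polynomial of degree at most $k$ has the same sum. Their images under any nonconstant affine map are again distinct and have equal polynomial sums up to degree $k$.*

*Proof.* Let $T_{k+1}$ be the Chebyshev polynomial. Both $T_{k+1}$ and $T_{k+1}-\frac12$ have $k+1$ real algebraic roots, and they have no common root. They differ only in the constant term, so Newton's identities show that the power sums of their roots agree up to order $k$. The last assertion holds because affine substitutions do not raise degrees. ∎

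For the converse we use an argument from the theory of Chebyshev systems [14].

**Proposition 1.** *Suppose that $\sigma$ is $C^n$ on an open interval $I$ and is not a polynomial of degree less than $n$ on $I$. Then there are $b\in I$ and $\varepsilon>0$ such that the neurons*
$$g_j(t)=\sigma(j\varepsilon t+b),\qquad j=0,1,\dots,n,$$
*form a network that is injective on $\mathcal M_n([-1,1])$.*

*Proof.* On some subinterval $\sigma^{(n)}$ has no zero. By Rolle's theorem each lower derivative has finitely many zeros there. So we can choose $b$ with $\sigma^{(k)}(b)\ne0$ for $0\le k\le n$.

The matrix $\big(j^k\sigma^{(k)}(b)\big)_{k,j=1}^n$ is invertible, being a scaled Vandermonde matrix. Fix $\varepsilon$ so small that $[b-n\varepsilon,b+n\varepsilon]\subset I$ and
$$\big(j^k\sigma^{(k)}(j\varepsilon s_k+b)\big)_{k,j=1}^n\ \text{ is invertible for all } s_1,\dots,s_n\in[-1,1].\tag{2.1}$$
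Let $g=\sum_{j=1}^n c_jg_j$, and suppose that $g'$ has $n$ distinct zeros in $[-1,1]$. Rolle's theorem gives points $s_k$ with $g^{(k)}(s_k)=0$ for $k=1,\dots,n$, and (2.1) then forces $c=0$. Hence
$$\det\big(g_j'(t_i)\big)_{i,j=1}^n\ne0\qquad\text{for }-1\le t_1<\dots<t_n\le1.\tag{2.2}$$
This region is connected, so the determinant has constant sign on it.

Suppose that $X\neq Y$ collide. The nonzero constant neuron $g_0$ shows that they have the same size. Put
$$w(t)=\#\{x\in X:x>t\}-\#\{y\in Y:y>t\}.$$
Then $w$ is a nonzero integer-valued step function that vanishes outside $[-1,1]$, and
$$\int_{-1}^1g_j'w=\sum_{x\in X}g_j(x)-\sum_{y\in Y}g_j(y)=0 .$$
The total variation of $w$ is at most $2n$. A function of this kind with $s$ sign changes has total variation at least $2s+2$, so $w$ changes sign at most $n-1$ times.

We can therefore cut $[-1,1]$ into $n$ consecutive intervals $J_i$, on each of which $w$ does not change sign and $\int_{J_i}|w|>0$. The rows of $M=\big(\int_{J_i}g_j'w\big)_{i,j=1}^n$ add up to zero, so $\det M=0$. On the other hand, multilinearity gives
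$$\det M=\int_{J_1\times\dots\times J_n}\det\big(g_j'(t_i)\big)\prod_iw(t_i)\,dt,$$
which is nonzero by (2.2). This is a contradiction. ∎

This proof needs derivatives and specially chosen weights. The next section provides a tool that needs neither.

## 3. A local characterization of polynomial functions

Write $\Delta_sf(t)=f(t+s)-f(t)$. For $h\in\mathbb R^k$ let $\Delta_h=\Delta_{h_1}\cdots\Delta_{h_k}$, which is the identity when $k=0$. For a Borel function $f$ define
$$\omega_k(f,r)=\sup_{h\in[-r,r]^k}\big|\{t\in[-r,r]:\Delta_hf(t)\ne0\}\big| .$$
In particular, $\omega_0(f,r)=o(r)$ as $r\to0$ means that $\{f=0\}$ has density one at $0$.

We first bound $\omega_{N-1}$ and then lower the order one step at a time. It is important that the bound holds for *every* increment $h$.

**Lemma 2.** *In the setting of Theorem 4, suppose that $E$ has density one at $0$. Then $\omega_{N-1}(f_1,r)=o(r)$. If $0$ is an interior point of $E$, then $\omega_{N-1}(f_1,r)=0$ for all small $r$.*

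*Proof.* Both hypotheses are invariant under linear changes of coordinates, so we may assume that $\lambda_1$ is the first coordinate. For $i\geq2$, non-proportionality provides a vector $u_i$ with $\lambda_1(u_i)=1$ and $\lambda_i(u_i)=0$.

Fix $h=(h_2,\dots,h_N)\in[-r,r]^{N-1}$. Apply to $G=\sum_i f_i\circ\lambda_i$ the commuting difference operators with increments $h_iu_i$. The operator with index $i$ annihilates $f_i\circ\lambda_i$. Hence
$$\Delta_hf_1(\lambda_1(\theta))=\sum_{S\subset\{2,\dots,N\}}(-1)^{N-1-\#S}\,G\Big(\theta+\sum_{i\in S}h_iu_i\Big).$$
If the left side is nonzero, one of the $2^{N-1}$ points on the right lies outside $E$. For $\theta\in[-r,r]^q$ all these points lie in $[-Cr,Cr]^q$, where $C=1+\sum_i\|u_i\|_\infty$. Comparing measures and taking the supremum over $h$, we obtain
$$(2r)^{q-1}\,\omega_{N-1}(f_1,r)\le2^{N-1}\,\big|[-Cr,Cr]^q\setminus E\big| .$$
Both assertions follow. ∎

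**Lemma 3.** *Let $f$ be Borel and $k\ge0$. If $\omega_{k+1}(f,r)=o(r)$, then there is $\gamma\in\mathbb R$ such that, for all small $r$,*
$$\omega_k(f-\gamma t^k,r)\le2\,\omega_{k+1}(f,4r).$$

*Proof.* Put $e(r)=2\omega_{k+1}(f,4r)$, and choose $r_0>0$ with $e(r)<r/2$ for all $0<r\le r_0$.

*Step 1: each difference of order $k$ has a majority value.* Let $r\le r_0$, $h\in[-r,r]^k$ and $g=\Delta_hf$. For every $|s|\le4r$, the set of $t\in[-2r,2r]$ with $g(t+s)\ne g(t)$ has measure at most $e(r)/2$. Integrating over $s$ gives
$$\big|\{(t,t')\in[-2r,2r]^2:g(t)\ne g(t')\}\big|\le4r\,e(r).$$
By Fubini's theorem, the section at some $t'$ has measure at most $e(r)$. With $c_r(h)=g(t')$ we get
$$\big|\{t\in[-2r,2r]:\Delta_hf(t)\ne c_r(h)\}\big|\le e(r)<r/2 .\tag{3.1}$$

*Step 2: this value does not depend on the scale.* Let $r/2\le r'\le r\le r_0$ and $h\in[-r',r']^k$. The interval $[-2r',2r']$ has length at least $2r$, so the exceptional sets in (3.1) for $r$ and $r'$ do not cover it. Hence $c_r(h)=c_{r'}(h)$. Chaining these equalities shows that $c_r(h)=c_{r_0}(h)$ whenever $r\le r_0$ and $h\in[-r,r]^k$. We write $c=c_{r_0}$.

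*Step 3: $c$ is bounded.* Choose $M$ such that $|f|\le M$ on $[-(k+1)r_0,(k+1)r_0]$ outside a set of measure $2^{-k}r_0$. For each $h\in[-r_0,r_0]^k$ we then have $|\Delta_hf|\le2^kM$ on $[-r_0,r_0]$ outside a set of measure at most $r_0$. By (3.1), $\Delta_hf=c(h)$ at one of the remaining points. So $|c(h)|\le2^kM$.

*Step 4: $c$ is multilinear.* Let $k\geq1$, fix $h'\in[-r_0,r_0]^{k-1}$, and put $\phi(s)=c(s,h')$. For $s,s',s+s'\in[-r_0,r_0]$ we have
$$\Delta_{(s+s',h')}f(t)=\Delta_{(s,h')}f(t+s')+\Delta_{(s',h')}f(t).$$
By (3.1), all three terms take their majority values for $t\in[-r_0,r_0]$ outside a set of measure less than $3r_0/2$. Such a $t$ exists, so $\phi(s+s')=\phi(s)+\phi(s')$.

The function $\psi(s)=\phi(s)-s\phi(r_0)/r_0$ is bounded and additive in the same sense. It vanishes at the rational multiples of $r_0$ in its domain, and $|\psi(s)|\le\sup|\psi|/j$ whenever $j\ge1$ is an integer and $|s|\le r_0/j$. Hence $\psi=0$ and $\phi$ is linear. The same argument applies to each variable of $c$.

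It follows that $c(h)=\gamma\,k!\,h_1\cdots h_k$ for some $\gamma$, and this is also true for $k=0$. Since $\Delta_h(t^k)=k!\,h_1\cdots h_k$, the lemma follows from (3.1). ∎

*Proof of Theorem 4.* By translating the functions $f_i$ we may take $\theta_0=0$, and by symmetry we may take $i=1$. Apply Lemma 2, and then Lemma 3 for $k=N-2,\dots,0$. This produces a polynomial $P_1$ of degree at most $N-2$ such that, for all small $r$,
$$\omega_0(f_1-P_1,r)\le2^{N-1}\omega_{N-1}(f_1,4^{N-1}r).$$
The right side is $o(r)$ at a density point. At an interior point it is zero for small $r$. ∎

## 4. The injectivity of sum pooling II: the general case

### 4.1. Random weights and countable alphabets

For a Borel function $\sigma$, let $\mathcal P(\sigma)$ be the set of points at which $\{\sigma=P\}$ has density one for some polynomial $P$. By Lebesgue's density theorem, $\mathcal P(\sigma)$ is empty exactly when $\sigma$ is almost nowhere polynomial.

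**Proposition 2.** *Let $\Omega$ be countable. Almost every neuron $\theta$ has the following property. If $X,Y\in\mathcal M(\Omega)$ collide under $\theta$, then $\lambda_x(\theta)\in\mathcal P(\sigma)$ for every $x$ with $X(x)\ne Y(x)$.*

*Proof.* For a nonzero, finitely supported $\nu:\Omega\to\mathbb Z$, put
$$E_\nu=\Big\{\theta:\sum_x\nu(x)\,\sigma(\lambda_x(\theta))=0\Big\}.$$
The points of $E_\nu$ at which it does not have density one form a null set. Discard these null sets for all of the countably many $\nu$. If $X$ and $Y$ collide under one of the remaining $\theta$, then $E_\nu$ has density one at $\theta$ for $\nu=X-Y$. Now apply Theorem 4 to the functions $\nu(x)\sigma$ with $\nu(x)\neq0$. ∎

The negative statements use the following fact.

**Lemma 4.** *Let $K\subset\mathbb R$ have positive measure and let $Z\subset\mathbb R^q$ be finite. Then the set of $(w,b)$ with $w\cdot z+b\in K$ for all $z\in Z$ has positive measure.*

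*Proof.* We may assume $|K|<\infty$. Translation is continuous in $L^1$, so $\big|\bigcap_{z}(K-w\cdot z)\big|\ge|K|/2$ for all small $w$. Integrate over these $w$. ∎

*Proof of Theorem 1.* Suppose that $\sigma$ is almost nowhere polynomial. Part (a) is Proposition 2 with $\mathcal P(\sigma)=\emptyset$.

For (b), let $C_t$ be the countable set of colors that occur at round $t$ in some graph. We have $h_v^t=\phi_t(c_v^t)$ for a function $\phi_t:C_t\to\mathbb R^{m_t}$. We claim that, for almost all parameters,
$$X\mapsto\sum_{c\in X}\phi_t(c)\quad\text{is injective on }\mathcal M(C_t).\tag{4.1}$$
For $t=0$ this is (a). Now fix parameters of the earlier rounds for which (4.1) holds at $t-1$. The map
$$z:C_t\to\mathbb R^{2m_{t-1}},\qquad z(c,X)=\Big(\phi_{t-1}(c),\ \sum_{c'\in X}\phi_{t-1}(c')\Big)$$
is then injective. Each coordinate of $\phi_t$ is a neuron applied to $z$. By (a) for the alphabet $z(C_t)$, claim (4.1) holds at $t$ for almost all parameters of round $t$. Fubini's theorem completes the induction, and the case $t=T$ is (b).

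For the converse, suppose that $\sigma=P$ on a set $K$ of positive measure. Fix an architecture and finitely many inputs or graphs. Once the earlier layers are fixed, each neuron receives finitely many input vectors. So Lemma 4 and Fubini's theorem, applied layer by layer, give a set of parameters of positive measure for which all preactivations on these inputs lie in $K$. For such parameters, replacing $\sigma$ by $P$ changes nothing on these inputs. It therefore suffices to find, for the activation $P$, one pair that collides for *all* parameters.

We use the identity
$$\sum_{j=0}^{k+1}(-1)^j\binom{k+1}{j}R(s+j)=0\qquad\text{for polynomials $R$ of degree at most $k$.}\tag{4.2}$$
A network on $\mathbb R$ with activation $P$ is a polynomial map whose degree is bounded by some $k$ independent of the parameters. Give each integer $j\in\{0,\dots,k+1\}$ the multiplicity $\binom{k+1}{j}$. By (4.2), the multiset of even $j$ collides with the multiset of odd $j$.

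For an MPNN with activation $P$, consider the star with $s$ leaves and a single label. The features $p_t$ of its center and $q_t$ of a leaf satisfy
$$p_t=P(W_tp_{t-1}+sV_tq_{t-1}+b_t),\qquad q_t=P(W_tq_{t-1}+V_tp_{t-1}+b_t).\tag{4.3}$$
So the output $p_T+sq_T$ is a polynomial in $s$, again of degree at most some $k$ independent of the parameters. For each $j\in\{0,\dots,k+1\}$ take $\binom{k+1}{j}$ stars with $j+2$ leaves. Let $G$ be the disjoint union of those with even $j$, and $G'$ the disjoint union of those with odd $j$. The output is additive over disjoint unions, so $h_G=h_{G'}$ by (4.2). Exactly one of the two graphs has a vertex of degree $k+3$, so their multisets of colors differ. ∎

Proposition 2 is also informative when $\mathcal P(\sigma)$ is not empty.

**Corollary 2.** *Let $\sigma$ be ELU, equal to $t$ for $t\ge0$ and to $e^t-1$ for $t<0$. Draw $m$ neurons independently from a density that is invariant under $\theta\mapsto-\theta$. The resulting network is injective on $\mathcal M(\mathbb Q^d)$ with probability exactly*
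$$1-2^{-m}\sum_{i=0}^d\binom mi .$$

*Proof.* Here $\mathcal P(\sigma)=(0,\infty)$. Let $C=\{x\in\mathbb R^d:\lambda_x(\theta_i)>0\text{ for all }i\}$. By Proposition 2, the network is almost surely injective on the event $C=\emptyset$. If $C\neq\emptyset$, the network is affine on this open set. Then $\{\!\{x-u,x+u\}\!\}$ and $\{\!\{x,x\}\!\}$ collide for rational $x\in C$ and small rational $u\ne0$.

The probability that $C\neq\emptyset$ follows from Wendel's argument [20]. Almost surely the $m$ hyperplanes are in general position and cut $\mathbb R^d$ into $\sum_{i\le d}\binom mi$ cells. Given the hyperplanes, their orientations are independent and uniform. So each cell equals $C$ with probability $2^{-m}$, and these events are disjoint. ∎

### 4.2. Chosen weights

On an uncountable domain we cannot discard one null set for each pair of multisets. We count dimensions instead, as in [2, 4, 8]. Call $B\subset\mathbb R^s\times\mathbb R^{d+1}$ *thin* if it is covered by countably many sets of the form
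$$\{(z,\theta)\in O:H(z,\theta)=0\},$$
where $O$ is open, $H\in C^1(O)$, and $\nabla_\theta H$ has no zero in $O$.

**Lemma 5.** *(i) Let $B$ be thin and $m>s$. For almost every $(\theta_1,\dots,\theta_m)$, no $z$ satisfies $(z,\theta_i)\in B$ for all $i$.*

*(ii) Let $G$ be $C^k$ on an open set. The points at which $G$ vanishes, but some $\theta$-derivative of $G$ of order at most $k$ does not, form a thin set.*

*Proof.* (i) Choose one covering set, given by $O_i$ and $H_i$, for each $i$. The $m$ equations $H_i(z,\theta_i)=0$ have independent differentials, because only the $i$-th involves $\theta_i$. They define a $C^1$ manifold of dimension $s+m(d+1)-m<m(d+1)$. Its projection to the variables $(\theta_1,\dots,\theta_m)$ is therefore null. There are only countably many choices.

(ii) At such a point, take a nonvanishing $\theta$-derivative of least order $j$. Then $1\le j\le k$, and some $\theta$-derivative $H$ of order $j-1$ satisfies $H=0$ and $\nabla_\theta H\ne0$ at the point. This $H$ is $C^1$, and there are finitely many possibilities for it. ∎

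Fix sizes $n_1,n_2\le n$. Let $z\in\mathbb R^s$, with $s=(n_1+n_2)d\le2nd$, list the elements of two multisets $X$ and $Y$ of these sizes. Put $\nu=X-Y$ and
$$G(z,\theta)=\sum_{x\in X}\sigma(\lambda_x(\theta))-\sum_{y\in Y}\sigma(\lambda_y(\theta))=\sum_x\nu(x)\,\sigma(\lambda_x(\theta)).\tag{4.4}$$

**Lemma 6.** *Assume $X\neq Y$.*

*(i) If $\sigma$ is a polynomial of degree at least $n$, then $G(z,\cdot)$ is a nonzero polynomial.*

*(ii) Suppose that $\sigma$ is $C^{2n-1}$ near $\lambda_x(\theta)$ for each entry $x$ of $z$, and that all $\theta$-derivatives of $G$ of order $2n-1$ vanish at $(z,\theta)$. Then $\sigma^{(2n-1)}(\lambda_x(\theta))=0$ whenever $\nu(x)\ne0$.*

*Proof.* (i) Taylor's formula gives
$$G(z,\theta)=\sum_{j}\frac{\sigma^{(j)}(b)}{j!}\sum_x\nu(x)(a\cdot x)^j .$$
The nonzero polynomials $\sigma^{(j)}$ are linearly independent. If $G(z,\cdot)\equiv0$, then for every $a$ the multisets $a\cdot X$ and $a\cdot Y$ have the same power sums of orders $0,\dots,n$. By Newton's identities they are equal. Choosing $a$ so that $x\mapsto a\cdot x$ is injective on $X\cup Y$ gives $X=Y$, a contradiction.

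(ii) The derivatives in question are $\sum_x\nu(x)\sigma^{(2n-1)}(\lambda_x(\theta))\,x^\alpha$, where $x^\alpha$ ranges over all monomials of degree at most $2n-1$. The support of $\nu$ has at most $2n$ points. For any one of them, a product of at most $2n-1$ affine functions equals one there and zero at the others. Take the corresponding linear combination of the derivatives. ∎

*Proof of Theorem 2(a).* Restrict the network to the inputs $te_1$ with $t\in(0,1)$. We claim that, on some open interval $J$, all outputs of layer $\ell$ are polynomials in $t$ of degree at most $D^\ell$. This holds for $\ell=0$, with the convention $D^0=1$.

Assume the claim for $\ell$, and let $p$ be a preactivation of the next layer. It is a polynomial on $J$. If $p$ is constant, so is $\sigma\circ p$. Otherwise $p(J)$ has interior, and so contains an open interval on which $\sigma$ is a polynomial of degree at most $D$. Shrink $J$ so that $p(J)$ lies in that interval. Treating the finitely many neurons in turn proves the claim for $\ell+1$.

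Finally, place the pair from Lemma 1 with $k=D^L$ inside $J$ by a rational affine map. The two multisets collide, and each has $D^L+1\le n$ elements. ∎

*Proof of Theorem 2(b) and (c).* Let $k_0$ be the largest nonnegative integer with $k_0^L<n$. Then $k_0<D$. We distinguish two cases.

*Case I: $\sigma$ is a polynomial of degree $k>k_0$ on a bounded open interval $I$.* Put $\tau_1=\sigma$ and $\tau_{\ell+1}=\sigma(\varepsilon_\ell\tau_\ell+\beta)$. Here $\beta\in I$, and $\varepsilon_\ell\neq0$ is so small that $\varepsilon_\ell\tau_\ell(I)+\beta\subset I$. On $I$, the function $\tau=\tau_L$ is a polynomial of degree $k^L\ge n$. A shallow network with activation $\tau$ is a network with activation $\sigma$, $L$ layers and the same width.

*Case II: there is no such interval.* Since $k_0<D$, some open interval $I$ has no subinterval on which $\sigma$ is a polynomial of degree at most $k_0$. Then $\sigma$ is a polynomial on no subinterval of $I$. We put $\tau=\sigma$.

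We first construct shallow networks with activation $\tau$ on an arbitrary bounded domain, and we use (4.4) with $\tau$ in place of $\sigma$. Let $U$ be a nonempty open set of neurons such that $\lambda_x(\theta)\in I$ for all $\theta\in U$ and all $x$ in a neighborhood of the domain. It is obtained by taking $a$ small and $b$ near a point of $I$.

*Countable alphabets.* For $X\ne Y$ in $\mathcal M_n(\Omega)$, the zero set of $G(z,\cdot)$ is closed in $U$. It has empty interior. In Case I this is Lemma 6(i). In Case II, an interior point would make $\tau$ a polynomial on a subinterval of $I$, by Theorem 4 and continuity. There are countably many pairs, so Baire's theorem gives one neuron that separates them all.

*Arbitrary inputs, $C^n$ regularity.* After shrinking $I$, Proposition 1 applies to $\tau$. We reduce to dimension one by the projection argument of Rényi and Heppes [12]. Choose $n(d-1)+1$ vectors $v_r$, any $d$ of which are linearly independent, scaled so that $|v_r\cdot x|\le1$ on the domain. Use the neurons $g_j(v_r\cdot x)$ for $1\le j\le n$ and all $r$, together with $g_0$. There are at most $n^2d+1$ of them.

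If $X\neq Y$ collide, Proposition 1 gives $v_r\cdot X=v_r\cdot Y$ for every $r$. Cancel the common elements of $X$ and $Y$, and pick a remaining $x\in X$. Each $v_r$ is orthogonal to $x-y$ for some remaining $y\in Y$. There are at most $n$ such $y$, and each accounts for at most $d-1$ of the vectors. This is a contradiction.

*Arbitrary inputs, $C^{2n-1}$ regularity.* In Case II, shrink $I$ so that $\tau^{(2n-1)}$ is continuous and has no zero on $I$, and choose $U$ for this smaller interval. Consider the pairs $(z,\theta)$ with entries of $z$ in the domain, $X\ne Y$, $\theta\in U$ and $G(z,\theta)=0$. By Lemmas 6 and 5(ii), they form a thin set in both cases. Apply Lemma 5(i) to each pair of sizes $(n_1,n_2)$. It shows that almost every choice of $2nd+1$ neurons in $U$ is injective.

This proves (b) and (c) in Case I, and in Case II when $L=1$. In Case II with $L>1$, it suffices to make each of the first $L-1$ layers injective on points, and then to apply the shallow construction to the image. That image is bounded, and it is countable if the domain is. For (b), use in each layer a single neuron as constructed above, which in particular separates singletons. For (c), use the $d$ neurons $\sigma(\varepsilon x_i+b)$, where $\sigma$ is $C^1$ near $b$, $\sigma'(b)\ne0$, and $\varepsilon>0$ is small. ∎

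*Proof of Theorem 2(d).* Put $k=n-1$. Call a function *admissible* if it is $C^k$ and is locally a polynomial of degree at most $k$ on an open set of full measure. Finite linear combinations of admissible functions are admissible.

There is a nonzero admissible function $\varphi$ of compact support. To see this, join a Cantor function to its reflection. After rescaling, this gives a continuous $\psi\not\equiv0$, supported in $[0,1]$ and locally constant on an open set of full measure. Let $\Psi$ be its $k$-fold primitive vanishing on $(-\infty,0]$. On $[1,\infty)$ it is a polynomial of degree less than $k$, so $\varphi=(\Delta_1)^k\Psi$ has compact support. Moreover $\varphi(t)=\Psi(t+k)$ on $[-k,1-k]$, so $\varphi\not\equiv0$.

Enumerate the bounded open intervals with rational endpoints as $J_1,J_2,\dots$. Let $\varphi_j$ be a rescaled translate of $\varphi$, supported in a compact subinterval of $J_j$ of length at most $2^{-j}$. We choose coefficients $c_j$ inductively. Write $\sigma_j=\sum_{i\le j}c_i\varphi_i$, and let $\delta_j$ be the uniform distance on $J_j$ from $\sigma_j$ to the polynomials of degree at most $j$. We require
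$$\|c_j\varphi_j\|_{C^k}\le2^{-j}\min(1,\delta_1,\dots,\delta_{j-1})\qquad\text{and}\qquad\delta_j>0 .$$
Since $\varphi_j$ is not a polynomial on $J_j$, the second condition excludes at most one value of $c_j$. So both conditions can be met.

The sum $\sigma=\sum_jc_j\varphi_j$ is $C^k$, and $\|\sigma-\sigma_j\|_\infty<\delta_j$. Hence $\sigma$ is not a polynomial of degree at most $j$ on $J_j$. Every interval contains $J_j$ for arbitrarily large $j$, so $\sigma$ is a polynomial on no interval.

By the Borel–Cantelli lemma, almost every $t$ lies in only finitely many of the supports, and then $\sigma(t)=\sigma_j(t)$ for some $j$. Thus, up to a null set, $\mathbb R$ is covered by countably many sets $\{\sigma=P\}$ with $\deg P\le k$. Each neuron of a shallow network, restricted to the inputs $te_1$, inherits this property. There is therefore a set $K\subset[0,1]$ of positive measure on which all the neurons agree with fixed polynomials of degree at most $k$. By Lemma 4, $K$ contains a nonconstant affine image of the pair from Lemma 1. These two multisets of size $n$ collide. ∎

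The polynomial obstruction persists if one pools over tuples of elements. The *$r$-ary Janossy pooling* of a function $f$ sends $\{\!\{x_1,\dots,x_n\}\!\}$ to the sum of $f(x_{i_1},\dots,x_{i_r})$ over all tuples of distinct indices. For $k=1$ the next statement gives the range $n>r$ of [17]. As in that paper, the proof places all ordered subtuples in a single piece.

**Proposition 3.** *Let $\sigma$ have finitely many pieces, all polynomials of degree at most $k$, where $k\ge1$. Let $f$ be a network with $L$ layers on $\mathbb R^{rd}$. If $n\ge\binom{r+k^L}{r}$, then the $r$-ary Janossy pooling of $f$ is not injective on $\mathcal M_n([0,1]^d)$.*

*Proof.* Let $g(t_1,\dots,t_r)$ be the sum of $f$ over all orderings of $t_1e_1,\dots,t_re_1$. There is a finite family of nonzero polynomials with the following property: on each set where they all have fixed nonzero signs, $g$ is a single polynomial map of degree at most $k^L$. To build the family, go through the layers and collect every nonzero difference between a possible polynomial expression for a preactivation and a breakpoint of $\sigma$.

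Let $N\ge2$ be an integer exceeding all degrees in the family, and put $t_i=\varepsilon^{N^i}$ for $1\le i\le n$. At $(t_{i_1},\dots,t_{i_r})$ with $i_1<\dots<i_r$, the monomial with exponent $\alpha$ equals $\varepsilon^{\sum_j\alpha_jN^{i_j}}$. By uniqueness of expansions in base $N$, these powers are distinct, and their order does not depend on $i_1,\dots,i_r$. So for small $\varepsilon>0$, each polynomial of the family has the same nonzero sign at all these subtuples. This remains true on an open neighborhood $V\subset(0,1)^n$ of $(t_1,\dots,t_n)$ in which the coordinates stay strictly ordered.

On $V$ the pooled function is therefore an affine function of the sums
$$\sum_{i_1<\dots<i_r}t_{i_1}^{\alpha_1}\cdots t_{i_r}^{\alpha_r},\qquad 1\le\alpha_1+\dots+\alpha_r\le k^L .$$
There are $\binom{r+k^L}{r}-1<n$ such sums. By invariance of domain, they agree at two different points of $V$. Different points of $V$ represent different multisets. ∎

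### 4.3. Inputs in $\mathbb R^d$

*Proof of Theorem 3.* Let $S_0$ be the closed countable set outside which $\sigma$ is $C^{2n-1}$. Let $S$ consist of $S_0$ and the zeros of $\sigma^{(2n-1)}$ in $A$, so that $S$ is countable. Fix the sizes $n_1,n_2$ and a position in the list $z$, and write $x$ for the entry in that position. With $G$ as in (4.4), we claim that
$$B=\{(z,\theta):\ \nu(x)\ne0,\ \ \lambda_x(\theta)\in A,\ \ G(z,\theta)=0\}$$
is thin.

The points with $\lambda_y(\theta)\in S$ for some entry $y$ form a thin set, because $\partial_b\lambda_y=1$ and $S$ is countable. Every other point of $B$ lies in the open set where all $\lambda_y(\theta)$ avoid $S_0$, and $G$ is $C^{2n-1}$ on that set. At such a point $\sigma^{(2n-1)}(\lambda_x(\theta))\ne0$. By Lemma 6(ii), some $\theta$-derivative of $G$ of order $2n-1$ is nonzero there. Lemma 5(ii) now proves the claim.

The theorem follows by applying Lemma 5(i) to every pair of sizes, every position, and every set of $2nd+1$ neurons. ∎

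*Proof of Corollary 1.* On an analytic non-polynomial piece, $\sigma^{(2n-1)}$ has countably many zeros, and so does $\sigma-P$ for every polynomial $P$.

In case 1, apply Theorem 3 with $A=\mathbb R$, and Theorem 1.

In case 2, the almost sure statement for MPNNs fails by Theorem 1. The one for multisets fails by Lemmas 1 and 4, once $n$ exceeds the degree of a polynomial piece. For the positive statements, after replacing $\sigma(t)$ by $\sigma(-t)$ if necessary, we may assume that $\sigma$ is analytic and non-polynomial on $A=(c,\infty)$.

Gale's lemma [10] provides, for every $k\geq1$, a list of $2k+d-1$ vectors $a_i\in\mathbb R^d$ such that each $x\ne0$ satisfies $a_i\cdot x>0$ for at least $k$ indices. By compactness of the sphere, this property survives small perturbations. Take $k=2nd+1$ and all $b_i>c$. This gives a nonempty open set of networks of width $4nd+d+1$ in which every $x$ has $\lambda_x(\theta_i)\in A$ for at least $2nd+1$ indices. By Theorem 3, almost all of them are injective.

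Next, given a countable alphabet, choose $a$ and $b,b'>c$ such that both $(a,b)$ and $(-a,b')$ have the property in Proposition 2. Every point is sent into $A$ by one of these two neurons, and $A\cap\mathcal P(\sigma)=\emptyset$. So the pair is injective on all finite multisets of the alphabet. Using such a pair at each step of the induction for (4.1) gives a maximally expressive MPNN of width two.

In case 3, fix the weights. A polynomial in $s$ is either constant or tends to $\pm\infty$ as $s\to\infty$. By induction on the layers, $f^{(L)}(se_1)$ is therefore a polynomial of degree at most $k^L$ for large $s$, and Lemma 1 gives a collision. The same induction applies to (4.3) with $\sigma$ in place of $P$. It shows that the output of an MPNN on the star with $s$ leaves is a polynomial in $s$ for large $s$. Identity (4.2), applied to large stars, then gives two graphs with different degree sequences and equal outputs. ∎

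**Remark 3.** For ELU, random weights give asymptotically the same width as Gale's configuration. Draw the neurons as in Corollary 2 and take $A=(-\infty,0)$, so that each event $\lambda_x(\theta_i)\in A$ has probability $1/2$. Apply the Vapnik–Chervonenkis bound for half-spaces [18]. With probability at least $1-\eta$, every $x\in\mathbb R^d$ satisfies at least $m/2-C\sqrt{m(d+\log(1/\eta))}$ of these events, where $C$ is an absolute constant. By Theorem 3, for fixed $\eta$ and $n\to\infty$, a random shallow ELU network of width $(4+o(1))nd$ is injective on $\mathcal M_n(\mathbb R^d)$ with probability at least $1-\eta$.
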